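\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\!\langle#2|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\e}{\epsilon}
\newcommand{\ph}{\varphi}
\newcommand{\QID}{Q_{\rm ID}}

\begin{document}

\title{Quantum Identification Without Decoupling}
\author{Claude}
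\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayden and Winter determined how fast quantum states can be identified
through a finite-dimensional memoryless quantum channel. The capacity
is a regularized mutual information, optimized over pure inputs of
positive coherent information, and its amortized version equals the
entanglement-assisted classical capacity. We give a short proof of both
formulas that makes no use of decoupling. In the direct part the code is
a random subspace, each test is a support projector, and the analysis is
one union bound. In the converse, any code supplies an explicit test
that separates its Choi state from the product of the marginals.
Independently, we derive weak decoupling duality in a few lines from
Uhlmann's theorem, with better error bounds than the original ones.
\end{abstract}

\section{Introduction}

A quantum channel $\cN:\cS(A)\to\cS(B)$ can be written as an isometry
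$U:A\hookrightarrow B\ox E$ followed by the loss of an environment $E$.
To prove that a code works, one may therefore either build the
receiver's measurement on $B$, or show that $E$ learns nothing and
deduce that a measurement exists. The second method, decoupling, has
shortened many proofs in quantum Shannon theory. This paper concerns a
task for which the first method is the shorter one.

The task is \emph{quantum identification}, Winter's
analogue~\cite{W04} of the classical problem of Ahlswede and
Dueck~\cite{AD}. Alice encodes an unknown pure state $\psi$. Bob picks
a pure state $\ph$ and performs a test $D_\ph$ on the channel output,
which should accept with probability close to
$|\langle\ph|\psi\rangle|^2$. Winter found that a noiseless qubit
carries two qubits in this sense. Hayden and Winter~\cite[Thm.~12]{HW}
then solved the problem for every channel. If noiseless side qubits are
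available at a charge of two identified qubits each, the optimal rate
is the maximum quantum mutual information. Without side qubits, the
maximization is regularized and restricted to inputs of positive
coherent information.

Their proof passes through the environment. In the direct part, a random
subspace is shown to be nearly invisible on $E$. The spectra of the code
states are then truncated, near-orthogonality on $B$ is extended from
pure states to mixtures, and the tests are extracted with the minimax
theorem. The converse combines a decoding theorem for conjugate bases,
the information-disturbance theorem and the Fannes inequality. The
survey~\cite{W13} describes the same route, and Hayden and
Penington~\cite{HP} extend it to the correction of subspaces of growing
dimension. Fawzi, Hayden and Sen~\cite{FHS} use the duality to obtain
explicit codes for a noiseless classical channel supplemented by a few
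qubits. Recently Singh~\cite{Singh} proved, using Gaussian mean widths
and the smooth max-information of a channel, that the
entanglement-assisted capacity is a strong converse bound for classical
identification, and hence for unamortized quantum identification.

We prove the whole capacity theorem without any of these tools. The
argument has three parts.

\emph{Bob can test for the support.} Once a codeword is projected onto
the typical subspaces, its reduced state on $B$ has rank at most the
typical dimension of $E$. If that is much less than the typical
dimension of $B$, the support projector rejects almost every other
vector. This is the decoder of Winter's original proof for the
noiseless channel~\cite[Prop.~17]{W04}, and our analysis follows his.
What we add is the observation that two projectors make it work for an
arbitrary channel, at the optimal rate.

\emph{A code yields a test for correlation.} An identification code of
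dimension $s$ nearly preserves the trace norm of each matrix unit
$\kb{i}{j}$. We assemble the $s^2$ unitaries that witness this into one
test, which accepts the Choi state with probability near one and the
product of its marginals with probability $1/s$. Data processing then
bounds the mutual information from below. Tests of this kind are
familiar from the converse of Matthews and Wehner for
entanglement-assisted communication~\cite{MW}.

\emph{A noisy encoder is worth at most one bit.} The capacity formula
refers to pure inputs, whereas encoders produce mixed ones. A
superposition of eigenvectors with random phases retains, on average,
all but one bit of the mutual information.

The converse covers side channels of any size and arbitrary noisy
encoders, as the statement of the theorem requires. Neither point is
discussed explicitly in the converse of~\cite{HW}.

\subsection{Structure of the paper}

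Section~\ref{sec:duality} gives short proofs of the two duality theorems
of~\cite{HW}. Nothing later depends on it, apart from the definition of
a code. Section~\ref{sec:qid} contains a one-shot coding theorem and a
one-shot converse, and Section~\ref{sec:cap} deduces the capacity
formulas. Two standard facts are proved in the Appendix.

\subsection{Notation}

All Hilbert spaces are finite-dimensional, $|A|$ is the dimension of
$A$, $\cS(A)$ is its set of states, and $\pi^A=\1^A/|A|$. Kets are unit
vectors, $\ph=\kb{\ph}{\ph}$, and superscripts indicate reduced states.
An operator on $B$ acts on $B\ox E$ as itself tensored with the
identity. A \emph{test} is an operator $0\le T\le\1$. We write $\log$
for the binary logarithm, $H$ for the von Neumann entropy, $h$ for the
binary entropy, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for
the fidelity.

An \emph{input} for $\cN$ is a state $\xi^{RA}$, where $R$ is a
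reference system. With $\rho^{RB}=(\id\ox\cN)\xi$, its mutual and
coherent information are
\begin{align*}
 I(\xi)&=D(\rho^{RB}\|\rho^R\ox\rho^B),\\
 I_c(\xi)&=H(B)_\rho-H(RB)_\rho=I(\xi)-H(R)_\rho ,
\end{align*}
where $D$ is the relative entropy. Both are additive on tensor products.

We use the following textbook facts~\cite{Watrous}. Relative entropy is
jointly convex and decreases under channels, $I_c(\xi)$ is convex in
$\xi$, and entropy is strongly subadditive. The functions $\log x$ and
$x/(x+\e)$, for $\e>0$, are operator monotone. In particular, if a test
accepts $\rho$ with probability $p$ and $\sigma$ with probability $q$,
then data processing gives
\begin{equation}\label{eq:dp}
 D(\rho\|\sigma)\ge p\log\frac1q-h(p).
\end{equation}

\section{Weak decoupling duality}\label{sec:duality}

Identify the input space of a channel with its image $S\subseteq B\ox E$
under the Stinespring isometry, and assume $|S|\ge2$. The loss of
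geometry on $B$ and the leakage to $E$ are measured by
\begin{align*}
 \gamma&=\max_{\ph,\psi}\bigl(\|\ph-\psi\|_1-\|\ph^B-\psi^B\|_1\bigr),\\
 f&=\max_{\ph,\psi}\|\ph^E-\psi^E\|_1 ,
\end{align*}
with pure states ranging over $S$. Both are controlled by a third
quantity,
\[
 \kappa=\max\bigl\{\sqrt{F(u^B,v^B)}:\ \ket u\perp\ket v\text{ in }S\bigr\}.
\]

\begin{theorem}[Weak decoupling duality]\label{thm:duality}
We have $\kappa^2\le\gamma\le2\kappa$ and $\kappa\le f\le2\kappa$.
Consequently $f\le2\sqrt\gamma$ and $\gamma\le2f$.
\end{theorem}

Since $f,\gamma\le2$, this implies the bounds
$f\le4\sqrt2\,\gamma^{1/4}$ and $\gamma\le4\sqrt{2f}$
of~\cite[Thm.~1]{HW}.

\begin{proof}
Diagonalizing gives $\ph-\psi=t(u-v)$ with $\ket u\perp\ket v$ in $S$
and $0\le t\le1$. So $\gamma$ and $f$ are attained on orthogonal pairs.
The inequalities of Fuchs and van de Graaf~\cite{FvdG},
$1-\sqrt F\le\frac12\|u^B-v^B\|_1\le\sqrt{1-F}$ with $F=F(u^B,v^B)$,
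give $F\le2-\|u^B-v^B\|_1\le2\sqrt F$. This is the claim about $\gamma$.

Next let $X=\tr_B\kb uv$. Uhlmann's theorem~\cite{Uhlmann} says that
\[
 \sqrt{F(u^B,v^B)}=\max_{W}|\bra v(\1\ox W)\ket u|=\|X\|_1,
\]
where $W$ ranges over unitaries on $E$. The differences of orthogonal
pure states are exactly the operators $\kb uv+\kb vu$ with
$\ket u\perp\ket v$. Hence $f=\max\|X+X^\dagger\|_1\le2\kappa$.
Replacing $\ket u$ by $i\ket u$ shows that $\|X-X^\dagger\|_1\le f$ as
well, so $\|X\|_1\le f$.
\end{proof}

The expression for the fidelity as $\|X\|_1^2$ also appears in the
appendix of~\cite{HW}. We now turn to codes.

\begin{definition}[\cite{W04}]
An \emph{$\e$-quantum-ID code} of dimension $|S|$ for $\cN$ is a channel
$\cE:\cS(S)\to\cS(A)$ together with tests $D_\ph$ on $B$ such that
\[
 \bigl|\tr[\cN(\cE(\psi))D_\ph]-|\langle\ph|\psi\rangle|^2\bigr|\le\e
\]
for all $\ket\ph,\ket\psi\in S$. A subspace $S\subseteq B\ox E$ is called
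an $\e$-quantum-ID code \emph{for $B$} if there are tests for which this
holds with $\psi^B$ in place of $\cN(\cE(\psi))$.
\end{definition}

Restricting a code to a subspace of $S$ does not increase its error.

\begin{theorem}[Identification and forgetfulness]\label{thm:forget}
If $S$ is an $\e$-quantum-ID code for $B$, then $f\le4\sqrt\e$.
Conversely, if the nonzero eigenvalues of $\ph^B$ lie in
$[\mu,\lambda]$ for all $\ket\ph\in S$, where $\mu>0$, then $S$ is an
$(f\lambda/\mu)$-quantum-ID code for $B$.
\end{theorem}

\begin{proof}
For $\ket u\perp\ket v$, the test $D_u$ shows that
$\|u^B-v^B\|_1\ge2-4\e$. Thus $\gamma\le4\e$ and $f\le4\sqrt\e$.

For the converse let $D_\ph\le\ph^B/\mu$ be the support projector of
$\ph^B$, and write $\ket\psi=\alpha\ket\ph+\beta\ket v$ with
$\ket v\perp\ket\ph$. Since $D_\ph\ket\ph=\ket\ph$, we have
$\tr\psi^BD_\ph=|\alpha|^2+|\beta|^2\tr v^BD_\ph$. With
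$Z=\sqrt{v^B}\sqrt{\ph^B}$,
\[
 \mu\tr v^BD_\ph\le\|Z\|_2^2\le\|Z\|_\infty\|Z\|_1
 \le\lambda\kappa\le\lambda f. \qedhere
\]
\end{proof}

As the error of a code never exceeds one, Theorems~\ref{thm:duality}
and~\ref{thm:forget} imply all three parts of~\cite[Thm.~7]{HW}.

\section{Quantum identification}\label{sec:qid}

The support projector can be analyzed directly when the code is random.
No lower bound on eigenvalues is then needed.

\begin{theorem}[One-shot coding]\label{thm:direct}
Let $K\subseteq B\ox E$ be a subspace of dimension $d$, with maximally
mixed state $\omega$, and let $0<\e\le1$. Suppose that
$\Pi=\Pi^B\ox\Pi^E$ is a product of projectors satisfying
\begin{equation}\label{eq:hyp}
 \tr\omega\Pi\ge1-\e,\qquad
 \|\Pi^B\omega^B\Pi^B\|_\infty\,\rank\Pi^E\le\e .
\end{equation}
Then for every integer $1\le s\le\e^2d/(40\ln(3/\e))$, some
$s$-dimensional subspace of $K$ is a $10\sqrt\e$-quantum-ID code for $B$.
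\end{theorem}

\begin{proof}
Let $V:\CC^s\to K$ be a Haar-random isometry. Fix a Euclidean $\e$-net
$\cX$ of the unit sphere of $\CC^s$ with $|\cX|\le(3/\e)^{2s}$, as
provided by the volume bound~\cite[Cor.~4.2.13]{Vershynin}. For
$\ket\ph\in\cX$ define
\[
 D_\ph=\text{support projector of }\tr_E\bigl(\Pi V\ph V^\dagger\Pi\bigr).
\]
This projector depends only on $V\ket\ph$, and it fixes $\Pi V\ket\ph$.
It lies below $\Pi^B$ and has rank at most $\rank\Pi^E$, so
$\tr\omega D_\ph\le\e$ by~\eqref{eq:hyp}.

For each pair $\ket\ph,\ket\psi\in\cX$ write
$\ket\psi=\alpha\ket\ph+\beta\ket{\ph'}$ with $\ket{\ph'}\perp\ket\ph$,
ignoring $\ket{\ph'}$ if $\beta=0$. We ask that
\begin{equation}\label{eq:events}
 \|(\1-\Pi)V\ket\ph\|^2\le2\e,\qquad \|D_\ph V\ket{\ph'}\|^2\le3\e .
\end{equation}
The vector $V\ket\ph$ is uniform in $K$, so the first quantity has mean
at most $\e$. Given $V\ket\ph$, the vector $V\ket{\ph'}$ is uniform in a
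subspace of $K$ of dimension $d-1\ge d/2$, whose maximally mixed state
is at most $2\omega$. So the second quantity has conditional mean at
most $2\e$. By the tail bound for random vectors (Lemma~\ref{lem:tail}
in the Appendix), each inequality fails with probability at most
$e^{-\e^2d/8}$. Since
\[
 2|\cX|^2e^{-\e^2d/8}<(3/\e)^{5s}e^{-\e^2d/8}\le1,
\]
we can fix a $V$ for which~\eqref{eq:events} holds for all pairs.

Because $D_\ph$ fixes $\Pi V\ket\ph$,
\[
 D_\ph V\ket\psi-\alpha V\ket\ph
 =\beta D_\ph V\ket{\ph'}-\alpha(\1-D_\ph)(\1-\Pi)V\ket\ph .
\]
The two terms on the right are orthogonal, so their difference has norm
at most $\sqrt{3\e}$. Thus $\|D_\ph V\ket\psi\|$ is within $\sqrt{3\e}$
of $|\langle\ph|\psi\rangle|$ on the net.

For a general $\ket\ph$, use the test of a nearest net point. Moving
$\ket\psi$ to the net changes each of the two numbers by at most $\e$,
and moving $\ket\ph$ changes only the second, by at most $\e$. So they
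always differ by at most $\sqrt{3\e}+3\e\le5\sqrt\e$. Both lie in
$[0,1]$, so their squares differ by at most $10\sqrt\e$.
\end{proof}

The converse rests on two lemmas. The first turns a code into a single
test on the reference and the output.

\begin{lemma}[A test for the Choi state]\label{lem:test}
Let $\cM:\cS(S)\to\cS(Y)$ be the encoder of an $\e$-quantum-ID code
followed by its channel, where $\e<1/2$. Let $|R|=|S|=s$ and
\[
 \rho^{RY}=\frac1s\sum_{i,j}\kb ij\ox\cM(\kb ij).
\]
Then there is a test $M$ on $RY$ such that $\tr\rho M\ge1-4\e$ and
$\bra jM\ket j=\1^Y/s$ for every basis vector $\ket j$ of $R$.
\end{lemma}

\begin{proof}
We first check that $\|\cM(\kb ji)\|_1\ge1-2\e$. This is clear for
$i=j$. For $i\ne j$, let $\ket{u_\pm}=(\ket i\pm\ket j)/\sqrt2$, so that
$u_+-u_-=\kb ij+\kb ji$. The test $D_{u_+}$ gives
\[
 2(1-2\e)\le\|\cM(u_+-u_-)\|_1\le2\|\cM(\kb ji)\|_1 .
\]
By polar decomposition there are therefore unitaries $W_{ij}$ on $Y$
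with $\tr[\cM(\kb ji)W_{ij}]\ge1-2\e$. Set
\[
 T=\frac1s\sum_{i,j}\kb ij\ox W_{ij},\qquad M=T^\dagger T .
\]
The operator $T$ is the average of the $s$ unitaries
$\sum_j\kb{j+k}{j}\ox W_{j+k,j}$, with indices modulo $s$. Hence
$0\le M\le\1$. We have $\tr\rho T\ge1-2\e$, so Cauchy--Schwarz gives
$\tr\rho M\ge(1-2\e)^2\ge1-4\e$. Finally,
$\bra jM\ket j=s^{-2}\sum_iW_{ij}^\dagger W_{ij}=\1^Y/s$.
\end{proof}

The second lemma replaces a mixed input by a pure one. Purifying would
not serve, since enlarging the reference can lower the coherent
information. We keep the reference fixed and use random phases instead.
The second moment below is the usual one for phase averages, as
in~\cite{LPSW}.

\begin{lemma}[Pure inputs]\label{lem:pure}
For every input $\xi^{RA}$ there are pure inputs $\phi,\chi$ on the same
space $RA$ with $I(\phi)\ge I(\xi)-1$ and $I_c(\chi)\ge I_c(\xi)$.
\end{lemma}

\begin{proof}
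The claim about $I_c$ follows from convexity. For the other, diagonalize
$\xi=\sum_kp_k\kb kk$ and let
$\ket\phi=\sum_ke^{i\theta_k}\sqrt{p_k}\ket k$, with independent uniform
phases. Then $\EE\,\phi=\xi$ and
\[
 \EE\,\phi\ox\phi=(\1+\mathrm{SWAP})\,\xi^{\ox2}-\sum_kp_k^2\kb{kk}{kk}
 \le2\,\xi^{\ox2},
\]
because the swap commutes with $\xi^{\ox2}$. Let $\rho=(\id\ox\cN)\xi$.
Applying $\tr_A$ to the first copy and $\cN\circ\tr_R$ to the second
gives
\[
 \tau:=\EE\bigl[\phi^R\ox\cN(\phi^A)\bigr]\le2\,\rho^R\ox\rho^B .
\]
Joint convexity and the operator monotonicity of the logarithm now give
$\EE\,I(\phi)\ge D(\rho\|\tau)\ge I(\xi)-1$.
\end{proof}

\begin{theorem}[One-shot converse]\label{thm:converse}
Suppose that $\cN\ox\id_C$ has an $\e$-quantum-ID code of dimension $s$,
where $0<\e<1/5$.
\begin{enumerate}
\item[(a)] $\cN$ has a pure input $\phi$ with $|R|=s$ and
\[
 I(\phi)\ge(1-5\e)\log\frac{\e s}{|C|^2}-2 .
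\]
\item[(b)] If $|C|=1$, $s\ge2$ and $\e\le1/100$, then $\cN$ has a pure
input $\chi$ with $I_c(\chi)\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\rho$ and $M$ from Lemma~\ref{lem:test}, with $Y=BC$. Then
$\rho^{RB}=(\id\ox\cN)\xi$, where $\xi^{RA}$ is obtained by encoding
half of a maximally entangled state and discarding $C$.

(a) To remove $C$ from the test, let $L=|C|\tr_CM$. The operator
$L\ox\1^C$ is the sum of the conjugates of $M$ by the $|C|^2$ generalized
Pauli operators on $C$. One of these is the identity, so
$L\ox\1^C\ge M$. Also $\tr_RM=\1^{BC}$, so $\tr_RL=|C|^2\1^B$. The test
$P=L(L+\e)^{-1}$ on $RB$ satisfies $P\le L/\e$ and, by operator
monotonicity,
\[
 P\ox\1^C\ge M(M+\e)^{-1}\ge(1-\e)M .
\]
Therefore
\[
 \tr\rho^{RB}P\ge1-5\e,\qquad
 \tr(\pi^R\ox\rho^B)P\le\frac{|C|^2}{\e s}.
\]
As $\rho^R=\pi^R$, Eq.~\eqref{eq:dp} gives
$I(\xi)\ge(1-5\e)\log(\e s/|C|^2)-1$. Apply Lemma~\ref{lem:pure}.

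(b) Restrict the code so that $s=2$, and let $\bar\rho$ be $\rho$ with
$R$ dephased in the basis $\ket0,\ket1$. The diagonal blocks of $M$ are
$\1/2$, so $\tr\bar\rho M=1/2$. By~\eqref{eq:dp},
\[
 H(\bar\rho)-H(\rho)=D(\rho\|\bar\rho)\ge1-4\e-h(4\e).
\]
The test $D_{\ket0}$ guesses the classical bit $R$ of $\bar\rho$ with
error at most $\e$. Data processing and Fano's inequality thus give
$H(\bar\rho)-H(\rho^B)\le h(\e)$. Subtracting,
\[
 I_c(\xi)\ge1-4\e-h(4\e)-h(\e)\ge1/2 .
\]
Apply Lemma~\ref{lem:pure} again.
\end{proof}

\begin{remark}
Part (b) is an instance of the known principle that information in two
conjugate bases certifies entanglement~\cite{CW,BCCRR}.
\end{remark}

\section{Quantum identification capacity}\label{sec:cap}

\begin{definition}[Capacities~\cite{W04,HW}]
Call $Q$ an \emph{achievable amortized rate} for $\cN$ if, for every
$\e>0$ and all large $n$, there are a system $C$ and an $\e$-quantum-ID
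code for $\cN^{\ox n}\ox\id_C$ whose dimension $s$ satisfies
$\log s-2\log|C|\ge nQ$. Call $Q$ \emph{achievable} if this can be done
with $|C|=1$. The suprema of these rates are $\QID^{\rm am}(\cN)$ and
$\QID(\cN)$, respectively.
\end{definition}

\begin{theorem}[Quantum identification capacity~\cite{HW}]\label{thm:main}
For a channel $\cN$, let
\[
 \QID^{(1)}(\cN)=\sup\{I(\phi):\ \phi\text{ pure},\ I_c(\phi)>0\},
\]
with $\sup\emptyset=0$. Then
\begin{align*}
 \QID(\cN)&=\sup_n\tfrac1n\QID^{(1)}(\cN^{\ox n}),\\
 \QID^{\rm am}(\cN)&=\max_{\phi\text{ pure}}I(\phi)=C_E(\cN).
\end{align*}
\end{theorem}

The last equality is the formula of Bennett, Shor, Smolin and
Thapliyal~\cite{BSST} for the entanglement-assisted classical capacity.
We use it only to name the maximum.

The rate can be read off from Theorem~\ref{thm:direct}. A typical input
space has about $nH(R)$ qubits, and the typical output exceeds the
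typical environment by about $nI_c$ qubits. If $I_c>0$, Alice can add
that many qubits to the code space and discard them, without violating
\eqref{eq:hyp}. If $I_c\le0$, she sends about $n|I_c|$ side qubits, each
of which adds one qubit to the code space and is charged as two. Either
way the rate is $H(R)+I_c=I$. This allocation, and the choice of an
input subspace of fixed type, are those of~\cite{HW}; for the latter see
also~\cite{HHWY}.

\begin{proof}[Proof (Direct coding part of Theorem~\ref{thm:main})]
Rate zero is achieved by $s=1$. So fix a pure input $\phi$ with
$I(\phi)>0$, and let $0<4\delta<I(\phi)$ and $0<\e\le1$. Put
$\rho^{BE}=U\phi^AU^\dagger$. In terms of the entropies of this state,
\[
 I_c(\phi)=H(B)-H(E),\qquad I(\phi)=H(BE)+I_c(\phi).
\]

The state $\rho^{\ox n}$ has at most $m=(n+1)^{|A|}$ distinct nonzero
eigenvalues, so one of its eigenspaces $K_n$ has weight at least $1/m$.
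This space lies in the range of $U^{\ox n}$, and its maximally mixed
state satisfies
\begin{equation}\label{eq:dom}
 \omega_n\le m\,\rho^{\ox n}.
\end{equation}
For $X\in\{B,E,BE\}$, let $\Pi_n^X$ be the spectral projector of
$(\rho^X)^{\ox n}$ for the eigenvalues between $2^{-n(H(X)+\delta)}$ and
$2^{-n(H(X)-\delta)}$. By Hoeffding's inequality, the weight of
$\1-\Pi_n^X$ in $\rho^{\ox n}$ is exponentially small in $n$. Since $m$
is polynomial, \eqref{eq:dom} gives $\tr\omega_n\Pi_n^X\to1$. In
particular, for large $n$ the eigenspace $K_n$ is one of those that make
up $\Pi_n^{BE}$, and so
\[
 |K_n|\ge2^{n(H(BE)-\delta)}/m .
\]

Let $t=\lfloor n(I_c(\phi)-3\delta)\rfloor$, and take systems $F$ and
$C$ of $\max\{t,0\}$ and $\max\{-t,0\}$ qubits, respectively. We apply
Theorem~\ref{thm:direct} to $K=K_n\ox C\ox F$, with receiver $B^nC$,
environment $E^nF$, and projectors $\Pi_n^B\ox\1^C$ and
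$\Pi_n^E\ox\1^F$. The first condition in~\eqref{eq:hyp} holds for large
$n$, because $\1-\Pi_n^B\ox\Pi_n^E\le(\1-\Pi_n^B)+(\1-\Pi_n^E)$. So does
the second, since by~\eqref{eq:dom} its left side is at most
\[
 \frac{m\,2^{-n(H(B)-\delta)}}{|C|}\cdot2^{n(H(E)+\delta)}|F|
 \le m\,2^{-n\delta}.
\]
As $|K|\to\infty$, we obtain a $10\sqrt\e$-quantum-ID code in $K$ with
$\log s=\log|K|-O(1)$. Alice encodes into its preimage in $A^nCF$ and
discards $F$. This is a code for $\cN^{\ox n}\ox\id_C$ with
\begin{align*}
 \log s-2\log|C|&=\log|K_n|+t-O(1)\\
 &\ge n\bigl(I(\phi)-4\delta\bigr)-O(\log n).
\end{align*}
Letting $\delta\to0$ gives $\QID^{\rm am}(\cN)\ge I(\phi)$.

If $I_c(\phi)>0$, then $C$ is trivial once $3\delta<I_c(\phi)$, so
$\QID(\cN)\ge\QID^{(1)}(\cN)$. Applying this to $\cN^{\ox k}$, and
leaving fewer than $k$ channel uses idle, gives
$\QID(\cN)\ge\frac1k\QID^{(1)}(\cN^{\ox k})$.
\end{proof}

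\begin{proof}[Proof (Converse for Theorem~\ref{thm:main})]
Let $Q>0$ be an achievable amortized rate, and let $0<\e<1/5$. For all
large $n$, Theorem~\ref{thm:converse}(a) gives a pure input $\phi_n$ for
$\cN^{\ox n}$ with
\begin{equation}\label{eq:I}
 I(\phi_n)\ge(1-5\e)nQ-O(1),
\end{equation}
where the constant depends only on $\e$. The left side is at most
$n\max_\phi I(\phi)$, by Lemma~\ref{lem:add} in the Appendix. Letting
$n\to\infty$ and then $\e\to0$ gives $Q\le\max_\phi I(\phi)$.

Now suppose that $Q>0$ is achievable with $|C|=1$. By
Theorem~\ref{thm:converse}(b), we can fix once and for all a block
length $k$ and a pure input $\chi$ for $\cN^{\ox k}$ with
$I_c(\chi)\ge1/2$. Given $\e$, restrict the codes to dimension
$s=\lceil2^{nQ}\rceil$ before choosing $\phi_n$. The reference of
$\phi_n$ then has dimension $s$, so~\eqref{eq:I} also gives
\[
 I_c(\phi_n)\ge I(\phi_n)-\log s\ge-5\e nQ-O(1).
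\]
As in~\cite{HW}, we make up the deficit with copies of $\chi$. For a
suitable integer $\ell=10\e nQ+O(1)$, the pure input
$\phi_n\ox\chi^{\ox\ell}$ for $\cN^{\ox(n+k\ell)}$ has positive coherent
information, and its mutual information is at least $I(\phi_n)$. Hence
\[
 \sup_N\frac1N\QID^{(1)}(\cN^{\ox N})
 \ge\limsup_{n\to\infty}\frac{I(\phi_n)}{n+k\ell}
 \ge\frac{(1-5\e)Q}{1+10k\e Q}.
\]
Since $k$ does not depend on $\e$, the right side tends to $Q$ as
$\e\to0$.
\end{proof}

\section{Conclusion and open questions}

Both identification capacities follow from two one-shot statements about
the receiver's tests. The environment enters the direct part only
through the rank of one projector. In the converse, a single inequality
bounds the mutual information and, after subtraction of $\log s$, the
coherent information too.

We have not revisited the results of~\cite{HW} on the amortization rate
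needed for the erasure channel, and the formula for $\QID$ remains
regularized. Our codes are also random. It would be interesting to know
whether subspaces with the two properties in~\eqref{eq:events} can be
constructed efficiently, which would extend the explicit codes
of~\cite{FHS} to general channels.

\appendix

We record two standard facts, with proofs. The first uses the Gaussian
comparison from~\cite{RSP}.

\begin{lemma}\label{lem:tail}
Let $\ket v$ be a uniformly random unit vector in $\CC^d$, let $T$ be a
test, and let $0<\e\le1$. Then
\[
 \Pr\bigl\{\bra vT\ket v\ge\tfrac1d\tr T+\e\bigr\}\le e^{-\e^2d/4}.
\]
\end{lemma}

\begin{proof}
A standard complex Gaussian vector is distributed as $g=r\ket v$, where
$r$ is independent of $\ket v$ and $\EE r^2=d$. Let $t_i\in[0,1]$ be the
eigenvalues of $T$ and put $\theta=\e/2$. By Jensen's inequality in
$r^2$, and since $-\ln(1-x)\le x+x^2$ on $[0,1/2]$,
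\[
 \EE e^{\theta d\bra vT\ket v}\le\EE e^{\theta g^\dagger Tg}
 =\prod_i\frac1{1-\theta t_i}\le e^{\theta\tr T+\theta^2d}.
\]
Markov's inequality bounds the probability by
$e^{\theta^2d-\theta\e d}=e^{-\e^2d/4}$.
\end{proof}

In the proof of Theorem~\ref{thm:direct}, the lemma is applied to a test
compressed to the subspace in which the random vector lies.

\begin{lemma}[Adami and Cerf~\cite{AC}]\label{lem:add}
Every pure input $\phi_n$ for $\cN^{\ox n}$ satisfies
$I(\phi_n)\le n\max_\phi I(\phi)$, where the maximum is over pure inputs
for $\cN$.
\end{lemma}

\begin{proof}
After $U^{\ox n}$ is applied, the state on $RB^nE^n$ is pure. Writing
$H(B|E)=H(BE)-H(E)$, strong subadditivity gives
\begin{align*}
 I(\phi_n)&=H(B^n)+H(B^n|E^n)\\
 &\le\sum_{i=1}^n\bigl[H(B_i)+H(B_i|E_i)\bigr].
\end{align*}
The $i$th term is the mutual information of a purification of
$\phi_n^{A_i}$.
\end{proof}

\end{document}
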